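\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sT}{{\sf T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\oct}{\operatorname{oct}}
\newcommand{\conv}{\operatorname{conv}}

\title{Feature Aggregation from Few Samples:\\ Optimal Rates and Algorithms for Features of Unequal Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression vector whose $p$ entries take $d$ unknown values has $d$ real parameters, but its entries can be grouped in about $d^p$ ways. We show that this combinatorial cost can disappear, both statistically and computationally, when the features differ in scale, as rare and frequent features do. For uncorrelated subgaussian features with arbitrary variances, we determine the minimax prediction rate over vectors with $k$ nonzero entries and $d$ magnitudes, and attain it in polynomial time. The effective dimension ranges from $k\log(ep/k)$ for equal variances to $d\log(ep/d)$ for geometrically decaying ones. With $n$ Gaussian samples, every convex regularizer pays order $\min\{k,n\}$ whatever the variances. For independent $0/1$ features with well-spread frequencies, $O(dp/\log p)$ samples suffice, which is optimal for fixed $d$. Finally, we give an explicit matrix with $2d-1$ rows, the least possible number, from which every vector with at most $d$ distinct entries is recovered in time polynomial in $p$ and the number of digits requested. None of the results needs the values to be known or separated.
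\end{abstract}

\section{Introduction}
Sparsity is useful because the cost of estimating a sparse vector is governed by its number of free parameters, and because efficient algorithms achieve this cost. It is natural to hope for the same from other discrete priors. We study the prior that many coefficients are \emph{equal}, so that the corresponding features could be merged if the groups were known.

Let $y=X\beta^\star+\epsilon$ with $X\in\R^{n\times p}$. Motivated by data with many rare features, Jalali, Javanmard and Fazel \cite{JJF} proposed to learn the groups along with the coefficients. They model $\beta^\star$ as \emph{doubly sparse}, with $k$ nonzero entries and $d$ distinct magnitudes. They project onto this set by one-dimensional K-means, build a norm from the projection, and use the norm as a regularizer. Their prediction bound improves on that of the Lasso in the logarithmic factor.

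A much larger gain is at stake. With the groups known, about $d$ samples would be enough, however large $k$ is. Can an efficient method come close to this without knowing the groups or the values? Counting models suggests not, since there are exponentially many in $k$.

We show that this count is misleading. Unlike sparsity, equality of coefficients is not preserved when features are rescaled. When the scales are spread out, the difference of any two doubly-sparse vectors is close to a very sparse vector in the prediction metric. The K-means projection exploits this fact, and convex regularization cannot.

\subsection{Summary of Technical Contributions}
Our first results concern random designs.
\begin{enumerate}
\item For every profile of feature variances we give an explicit effective dimension $\Delta$. Gradient steps alternated with weighted K-means converge linearly once $n\gtrsim\Delta$, to a squared prediction error of order $\sigma^2\Delta/n$ (Theorem~\ref{thm:upper}). No estimator has a better rate (Theorem~\ref{thm:lower}). The upper bound applies to every structure with a bounded integer parametrization and a weighted projection oracle, however many subspaces it contains.
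\item The guarantee extends to rare $0/1$ features. It gives recovery from $O(dp/\log p)$ independent samples when the frequencies are log-uniformly spaced (Theorem~\ref{thm:rare}).
\end{enumerate}
When the design may be chosen, the same phenomenon gives an exact answer.
\begin{enumerate}\setcounter{enumi}{2}
\item All vectors with at most $d$ distinct entries can be recovered from $2d-1$ explicit measurements by a deterministic algorithm, polynomial in both $p$ and $d$. No matrix with fewer rows identifies them (Theorem~\ref{thm:exact}). This is the counterpart, for few distinct values, of Prony's method for sparse vectors.
\end{enumerate}
Finally, we compare with regularization.
\begin{enumerate}\setcounter{enumi}{3}
\item With Gaussian features of any variances, every convex penalty has worst-case risk $\gtrsim\sigma^2\min\{k,n\}/n$, already for $d=1$ (Theorem~\ref{thm:convex}). Its ratio to the minimax rate can be of order $p/\log p$.
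\end{enumerate}
Longer proofs of supporting results are in the appendices.

\paragraph{Notations.} We write $[p]=\{1,\dots,p\}$ and $\norm{U}$ for the operator norm. The positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise. The \emph{octave} of $x\ne0$ is $\oct(x)=\lceil\log_2|x|\rceil$, so $2^{\oct(x)-1}<|x|\le2^{\oct(x)}$. We use the standard net bound: the $s$-sparse vectors in the unit ball of $\R^p$ lie in $2\conv\cN$, where $\cN$ consists of at most $\binom ps5^s$ unit $s$-sparse vectors.

\section{Motivation: Features of Unequal Frequency}
The variance of a word indicator is roughly the frequency of the word. Frequent features reveal their coefficients accurately. A rarer feature need not be estimated afresh, since it only has to be matched to a value already seen. Once matched, it inherits the accuracy of that value and stops interfering with still rarer features. At any given accuracy, therefore, only features in a few ranges of frequency are in doubt.

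\subsection{Our Approach: Weighted Projections}
\subsubsection{The Prior and the Effective Dimension}
For $1\le d\le k\le p$, let $\cS_{k,d}$ be the set of vectors with at most $k$ nonzero entries and at most $d$ distinct nonzero magnitudes. This is the set $\widetilde\cS_{k,d}$ of \cite{JJF}. Their main variant lies between our $\cS_{k,d-1}$ and $\cS_{k,d}$, so it has the same rates for $d\ge2$.

\begin{definition}
For $H\ge1$, a set $\cS\subseteq\R^p$ is \emph{$(k,d,H)$-integral} if it is a union of ranges of matrices $A\in\Z^{p\times d}$ having at most $k$ nonzero rows, each of Euclidean norm at most $H$.
\end{definition}
The set $\cS_{k,d}$ is $(k,d,1)$-integral. Other examples are piecewise constant signals on graphs and sums of a few group effects.

Suppose the rows of $X$ are independent copies of $x$, where $\E xx^\sT=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)\succ0$. Put
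\[
w_i=\sqrt{\lambda_i},\qquad W=\Lambda^{1/2},\qquad Z=XW^{-1},\qquad\norm{\beta}_\Lambda=\norm{W\beta}_2 .
\]
Thus $\norm{\beta-\beta^\star}_\Lambda^2$ is the excess prediction risk. The $j$th \emph{band} of features is $\{i:\oct(w_i)=j\}$.

\begin{definition}[Effective Dimension]
Let $N_D$ be the total number of features in the $D$ most populated bands. For $1\le D\le k\le p$, set $K=\min\{k,N_D\}$, which is at least $D$, and
\[
\Delta(k,D)=D\log\frac{ep}{D}+K\log\frac{eN_D}{K}.
\]
\end{definition}

\subsubsection{The Estimator}
Let $\widehat\Sigma=X^\sT X/n$ and let $\widehat\Lambda$ be its diagonal part. Starting from $\beta^0=0$, iterate
\begin{equation}\label{eq:alg}
z^t=\beta^t+\tfrac1n\widehat\Lambda^{-1}X^\sT(y-X\beta^t),\qquad
\beta^{t+1}\in\operatorname*{argmin}_{\beta\in\cS}\norm{\beta-z^t}_{\widehat\Lambda}.
\end{equation}
Neither the variances nor the noise level are inputs. With unequal weights, the projection onto $\cS_{k,d}$ need not keep the $k$ largest entries, but it remains tractable.

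\begin{lemma}\label{lem:proj}
For any positive diagonal weights, a projection onto $\cS_{k,d}$ can be computed in $p^{O(1)}$ arithmetic operations, uniformly in $k$ and $d$.
\end{lemma}
The proof is in Appendix~\ref{app:structure}.

\subsection{Existing Approaches}
Guarantees for grouping penalties and homogeneity pursuit \cite{FN,KFW} require more samples than active features. Tree-guided aggregation \cite{YB} relies on side information. The unweighted form of \eqref{eq:alg} is due to Roulet et al.\ \cite{RFAB}, whose analysis takes a union bound over groupings. That restricted isometry implies convergence of such iterations is well known \cite{Blu}. What is new here is that restricted isometry can hold with far fewer samples than the union bound requires.

More is known when the values are constrained in advance. Lattice reduction recovers, from one sample and under tiny noise, vectors with rational entries of bounded denominator or with entries from a suitable known set \cite{GZ,GKZ}. Spatially coupled designs need $o(p)$ samples for a known discrete distribution \cite{DJM}. Using geometrically decaying powers to enable successive decoding is a classical idea, found for instance in sparse superposition codes \cite{JB}, where the amplitudes are known. In our setting the values are arbitrary unknown reals, and their gaps may span many orders of magnitude.

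\section{Geometry of Integral Structures}
The only property of integral structures that we need is that their entries have few orders of magnitude. The next lemma adapts an argument of Goemans reported in \cite{Rad}. It is proved in Appendix~\ref{app:structure}.

\begin{lemma}\label{lem:oct}
If $A\in\Z^{p\times s}$ has rows of norm at most $H$, where $H\ge1$, then the nonzero entries of any vector $A\theta$ occupy at most $Cs\log_2(2H)$ octaves.
\end{lemma}

Accordingly, define
\[
\cK(k,D)=\{v:\ \norm v_2\le1,\ \norm v_0\le k,\ \text{the nonzero entries of }W^{-1}v\text{ occupy at most }D\text{ octaves}\}.
\]
This set is closed under changing signs and zeroing entries. The following is our main geometric result.

\begin{proposition}\label{prop:atoms}
For $1\le D\le k\le p$ there is a finite set $\cA\subseteq\cK(k,D)$ such that
\[
\log|\cA|\le C\Delta(k,D)\qquad\text{and}\qquad\cK(k,D)\subseteq8\conv\cA .
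\]
\end{proposition}
\begin{proof}
Call $u\in\cK(k,D)$ \emph{dyadic} if each nonzero $|u_i|/w_i$ is a power of two. Given $v\in\cK(k,D)$, put $u_i=w_i2^{\oct(v_i/w_i)-1}$ on its support. Then $u$ is dyadic and $u_i\le|v_i|\le2u_i$, so $v$ is a convex combination of sign changes of $2u$. It suffices to place all dyadic vectors in $4\conv\cA$.

Let $u$ be dyadic, and let $\cT$ be its set of exponents, so $|\cT|\le D$. For $l\ge0$ define the \emph{level} $I_l=\{i:\oct(u_i)=-l\}$. It is contained in the bands $-l-\tau$, $\tau\in\cT$, which hold at most $N_D$ features. Hence
\[
|I_l|\le s_l:=\min\{4^{l+1},K\}.
\]
Moreover, $i$ and its level determine $|u_i|$.

Set $l_0=\lfloor\log_4D\rfloor$ and $l_1=\lceil\log_4K\rceil$. Let $\cA_0$ be the net for $D$-sparse vectors. Let $\cA_1$ consist of all dyadic vectors whose levels lie in $[l_0,l_1]$, including zero, and let $\cA=\cA_0\cup\cA_1$.

The entries of $u$ at levels below $l_0$ exceed $D^{-1/2}$. They form a $D$-sparse vector, which lies in $2\conv\cA_0$. The levels in $[l_0,l_1]$ form a member of $\cA_1$. For $l>l_1$, the vector $2^{l-l_1}u_{I_l}$ has only level $l_1$ and has norm at most $2^{-l_1}\sqrt K\le1$, so it belongs to $\cA_1$. Since $\sum_{l>l_1}2^{l_1-l}=1$, we get $u\in4\conv\cA$.

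It remains to count. Clearly $\log|\cA_0|\le CD\log(ep/D)$. An exponent used in $\cA_1$ has the form $-l-\oct(w_i)$ with $l\in[l_0,l_1]$. There are at most $p(l_1-l_0+1)\le3p^2/D$ such integers, so $\cT$ has at most $(3ep^2/D^2)^D$ possibilities. Given $\cT$, the set $I_l$ and its signs have at most $(2eN_D/s_l)^{s_l}$ possibilities. The $s_l$ grow geometrically, and at most two of those with $l\le l_1$ equal $K$. Therefore
\[
\sum_{l\le l_1}s_l\log(2eN_D/s_l)\le CK\log(eN_D/K).\qedhere
\]
\end{proof}

\section{Error Bounds for Random Designs}
In this section $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, the set $\cS$ is $(k,d,H)$-integral, and
\[
D=\min\{k,\lceil d\log_2(2H)\rceil\},\qquad\Delta=\Delta(k,D).
\]
For $\cS_{k,d}$ we have $D=d$.

Apply Lemma~\ref{lem:oct} to the matrices $[A,\,-A']$. For a large absolute integer $C_0$, with $\bar k=\min\{2k,p\}$ and $\bar D=\min\{\bar k,C_0D\}$, we obtain
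\begin{equation}\label{eq:secant}
We/\norm e_\Lambda\in\cK:=\cK(\bar k,\bar D)\qquad\text{for all nonzero }e\in\cS-\cS .
\end{equation}
We have $N_{\bar D}\le C_0N_D$, and $K\log(eN/K)$ is homogeneous and increasing in both arguments for $K\le N$. Thus $\Delta(\bar k,\bar D)\le C_0\Delta$. Define
\[
\delta=\sup_{u,v\in\cK}\bigl|u^\sT(Z^\sT Z/n-I)v\bigr| .
\]

\begin{lemma}\label{lem:contract}
Suppose $\delta\le1/9$ and $y=X\beta^\circ+\xi$ with $\beta^\circ\in\cS$. Then
\[
\norm{\beta^t-\beta^\circ}_\Lambda\le2^{-t}\norm{\beta^\circ}_\Lambda+\frac5n\sup_{v\in\cK}\langle Zv,\xi\rangle .
\]
\end{lemma}
The proof is in Appendix~\ref{app:error}.

\subsection{Subgaussian Features}
\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose $\norm{\langle W^{-1}x,v\rangle}_{\psi_2}\le\kappa\norm v_2$ for all $v$. Let $u\ge0$ and $n\ge C(\Delta+u)$, where $C$ depends only on $\kappa$. With probability at least $1-3e^{-u}$, simultaneously for all $\beta^\star\in\R^p$, $\beta^\circ\in\cS$ and $t\ge0$,
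\begin{equation}\label{eq:bound}
\norm{\beta^t-\beta^\circ}_\Lambda\le2^{-t}\norm{\beta^\circ}_\Lambda+\frac6{\sqrt n}\norm{X(\beta^\star-\beta^\circ)}_2+C\sigma\sqrt{\frac{\Delta+u}n}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\cA$ be given by Proposition~\ref{prop:atoms} for $\cK$, so $\log|\cA|\le C\Delta$. By bilinearity,
\begin{equation}\label{eq:delta}
\delta\le64\max_{a,a'\in\cA}|a^\sT(Z^\sT Z/n-I)a'| .
\end{equation}
Each term is an average of $n$ independent centered variables with subexponential norm $O(\kappa^2)$. Bernstein's inequality and a union bound give $\delta\le1/9$ with probability at least $1-2e^{-u}$.

On this event $\norm{Zv}_2^2\le10n/9$ for $v\in\cK$. Conditionally on $X$, a Gaussian union bound gives
\[
\sup_{v\in\cK}\langle Zv,\epsilon\rangle\le8\max_{a\in\cA}\langle Za,\epsilon\rangle\le C\sigma\sqrt{n(\Delta+u)}
\]
with probability at least $1-e^{-u}$. Apply Lemma~\ref{lem:contract} with $\xi=X(\beta^\star-\beta^\circ)+\epsilon$, bounding the first summand by Cauchy--Schwarz.
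\end{proof}

In particular, without noise the iterates converge geometrically to $\beta^\star$ for every $\beta^\star\in\cS$. By \eqref{eq:secant}, the in-sample error $\norm{X(\beta^t-\beta^\circ)}_2/\sqrt n$ obeys \eqref{eq:bound} up to a factor $\sqrt{10/9}$. For doubly-sparse vectors the rate is sharp for every profile of variances.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For every $\Lambda$, $n$ and $1\le d\le k\le p$, and every estimator $\widehat\beta$,
\[
\sup_{\beta^\star\in\cS_{k,d}}\mathbb P\Bigl(\norm{\widehat\beta-\beta^\star}_\Lambda^2\ge c\,\sigma^2\Delta(k,d)/n\Bigr)\ge c .
\]
\end{theorem}
The proof is in Appendix~\ref{app:error}.

\subsection{Examples}
\paragraph{Equal variances and power laws.} If $\lambda_i=i^{-\alpha}$ for a fixed $\alpha\ge0$, one band holds a constant fraction of the features. Then $\Delta(k,d)\asymp k\log(ep/k)$ for every $d$, and aggregation does not improve the worst-case rate of sparse regression.

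\paragraph{Spread-out variances.} If each band holds at most $m$ features, then
\[
\Delta(k,d)\le d\,\bigl(m+\log(ep/d)\bigr)\qquad\text{for every }k.
\]
For $\lambda_i=4^{-i}$, all vectors with $d$ distinct magnitudes, including fully dense ones, are recovered from $O(d\log(ep/d))$ samples. This is the usual cost of a $d$-sparse vector.

\subsection{Rare Features}
Now let the features be independent Bernoulli variables with frequencies $\pi_i$. After standardization they are not uniformly subgaussian. We center the data by subtracting the observations in disjoint pairs, and let $(X,y)$, $n$ and $\sigma$ refer to the differenced data. The entries of $X$ are then independent, symmetric and $\{0,\pm1\}$-valued, with variances $\lambda_i=2\pi_i(1-\pi_i)$.

\begin{theorem}\label{thm:rare}
Suppose $p\ge2$ and $\frac12p^{-1/4}\le\pi_i\le\frac12$ for all $i$. If $n\ge CDN_1$, then with probability at least $0.99$ the bound \eqref{eq:bound} holds with $u=0$, simultaneously for all $\beta^\star$, $\beta^\circ$ and $t$.
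\end{theorem}
The proof is in Appendix~\ref{app:rare}. For $\pi_i=\frac12p^{-i/(4p)}$ we have $N_1\asymp p/\log p$. Thus $O(dp/\log p)$ samples recover all of $\cS_{p,d}$, stably and in polynomial time. For fixed $d$ no $0/1$ design does better, since distinguishing the vectors in $\{0,1\}^p$ requires $(p+1)^n\ge2^p$.

Recovering binary vectors in this way is the coin weighing, or pooled data, problem. The order $p/\log p$ is attained efficiently by specially constructed matrices \cite{Lin}. For independent entries of a common frequency, message passing needs order $p$ samples \cite{ERKZJ}. Theorem~\ref{thm:rare} shows that unequal frequencies alone give the optimal order, even with unknown real values.

\section{Recovery from $2d-1$ Measurements}
We now choose the design, and count distinct values rather than magnitudes.

\begin{theorem}\label{thm:exact}
Let $n=2d-1\le p$. There is an explicit integer $Q=(2p)^{O(d^3)}$ such that the matrix
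\[
X_{ri}=i^{\,r}Q^{-i},\qquad0\le r<n,\quad i\in[p],
\]
has the following property. Suppose $\beta\in[-1,1]^p$ has at most $d$ distinct entries, and $y,\eta$ are rational with $\eta>0$ and $\norm{y-X\beta}_\infty\le\eta$. Given $(y,\eta)$, a deterministic algorithm returns $\widehat\beta$ with
\[
\norm{\widehat\beta-\beta}_\infty\le Q^{p+2}\eta
\]
in time polynomial in $p$ and the bit length of $(y,\eta)$. No matrix with fewer than $2d-1$ rows is injective on these vectors.
\end{theorem}

We need a stable form of Prony's method with erasures, the real analogue of errors-and-erasures decoding for Reed--Solomon codes. Let $V=(i^r)_{0\le r<n,\,i\in[p]}$.

\begin{lemma}\label{lem:prony}
There are an integer $B=(2p)^{Cn}\ge2$ and a polynomial-time procedure that maps $b\in\mathbb Q^n$ and $E\subseteq[p]$, $|E|\le n$, to a vector $\widehat v$ with the following property. If $v\in\R^p$, $F\subseteq[p]$ and $\rho>0$ satisfy
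\[
|E|+2|F|\le n,\qquad|v_i|\le\rho\ \text{ for }i\notin E\cup F,\qquad\norm{b-Vv}_\infty\le\rho,
\]
then $\norm{\widehat v-v}_\infty\le B\rho$.
\end{lemma}
The proof is in Appendix~\ref{app:prony}. A large entry costs one measurement if its position is known, and two otherwise. The proof below charges at most two measurements to each value of $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A matrix with at most $2d-2$ rows annihilates a nonzero vector in the span of $\mathbf 1,e_1,\dots,e_{2d-2}$. This vector equals $(a\mathbf 1+u)-u'$ with $u,u'$ both $(d-1)$-sparse, a difference of two $d$-valued vectors. After scaling, this proves the last claim.

\emph{Choice of thresholds.} Set $M=4B$ and $Q=M^{2d^2}$. Call $\phi\in\{0,\dots,d^2-1\}$ \emph{clean} if no difference $|\beta_i-\beta_j|$ lies in an interval $(\tau/M,M\tau)$ with $\tau\in\{M^{2\phi}Q^t:t\in\Z\}$. These intervals are disjoint as $\phi$ and $t$ vary, and there are at most $\binom d2$ nonzero differences. So more than half of the $\phi$ are clean. We run the procedure below for every $\phi$ and return the coordinatewise median. It suffices to analyze a clean $\phi$.

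We maintain a number $h\in M^{2\phi}Q^{\Z}$ and a vector $z$ satisfying
\begin{equation}\label{eq:inv}
|z_i-\beta_i|\le\tau_i:=hQ^i\qquad\text{for all }i\in[p].
\end{equation}
Initially $h=M^{2\phi}$ and $z=0$. While $h\ge QM\eta$, we perform a stage that replaces $h$ by $h/Q$. At termination, \eqref{eq:inv} gives the stated accuracy.

\emph{Classifying the coordinates.} Write $j\sim_ij'$ if $|\beta_j-\beta_{j'}|\le\tau_i$. By cleanness, related values differ by at most $\tau_i/M$ and unrelated ones by at least $M\tau_i$. Hence $\sim_i$ is an equivalence relation, which becomes coarser as $i$ grows. For $j,j'\le i$ it holds exactly when $|z_j-z_{j'}|\le3\tau_i$, because $M\ge8$.

Let $P_i=\{j<i:j\sim_ii\}$. Call $i$
\begin{itemize}
\item a \emph{leader} if $P_i$ is empty;
\item a \emph{fork} if $P_i$ contains two indices unrelated under $\sim_{i-1}$;
\item a \emph{follower} otherwise, with \emph{parent} $\min P_i$.
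\end{itemize}
This classification can be computed from $z$. Let $E$ be the set of leaders and forks. Let $F$ be the unknown set of followers $i$ that are not $\sim_{i-1}$-related to their parents.

\emph{Counting.} Let there be $a$ leaders. A leader is the first occurrence of its value. So is any $i\in F$, since an earlier occurrence would lie in $P_i$ and be $\sim_{i-1}$-related to the parent. Thus $a+|F|\le d$.

If $i$ is a fork, take $j,j'\in P_i$ with $j\not\sim_{i-1}j'$. Replace each by the first index of its $\sim_{i-1}$-class. Such a first index $j_0\le i-1$ is a leader, because $\sim_{j_0}$ refines $\sim_{i-1}$. So two leaders are related under $\sim_i$ but not under $\sim_{i-1}$. The number of classes among the leaders can drop at most $a-1$ times, so there are at most $a-1$ forks. Consequently
\[
|E|+2|F|\le(2a-1)+2(d-a)=n .
\]

\emph{Refining.} Keep this classification fixed, and suppose $|z_i-\beta_i|\le\omega\tau_i$ for all $i$. Obtain $z'$ from $z$ by giving each follower the $z$-value of its parent. Put $v_i=Q^{-i}(\beta_i-z_i')$. For $i\notin E\cup F$ we have $|\beta_i-z'_i|\le(\omega+1/M)\tau_{i-1}$, and hence
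\[
|v_i|\le\rho:=(\omega+1/M)h/Q .
\]
Also $\norm{(y-Xz')-Vv}_\infty\le\eta\le\rho$. Apply Lemma~\ref{lem:prony} to $(y-Xz',E)$ and update $z_i\leftarrow z'_i+Q^i\widehat v_i$. This replaces $\omega$ by $B(\omega+1/M)/Q$.

We refine twice, starting from $\omega=1$. Since $Q\ge16B^2$, the result is
\[
\omega\le\frac BQ\Bigl(\frac{2B}Q+\frac1M\Bigr)\le\frac1{2Q}.
\]
Round $z$ to multiples of $h/Q$ and clip it to $[-1,1]^p$. Then \eqref{eq:inv} holds with $h/Q$ in place of $h$.

\emph{Running time.} There are $O(\log(2+1/\eta))$ stages. Rounding and clipping keep all bit lengths polynomial, whether or not $\phi$ is clean. If $|E|>n$ ever occurs, then $\phi$ is not clean and that run returns zero.
\end{proof}

\section{Comparison with Convex Regularization}
Let $\widehat\beta(y)$ minimize $\frac1{2n}\norm{y-X\beta}_2^2+f(\beta)$, where $f$ is a proper convex function for which minimizers exist. The penalty may depend on $X$, $\Lambda$, $\sigma$ and $k$, but not on $y$. This covers the doubly-sparse norm of \cite{JJF} and all its reweightings.

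\begin{theorem}\label{thm:convex}
Fix $X$, and let $U$ consist of any $k$ nonzero columns of $X$, normalized to unit length. For $\epsilon\sim N(0,\sigma^2I)$,
\[
\sup_{\beta^\star\in\cS_{k,1}}\frac1n\E\norm{X(\widehat\beta-\beta^\star)}_2^2\ge\frac{\sigma^2k}{2n\norm U^2}.
\]
\end{theorem}
\begin{proof}
Monotonicity of $\partial f$ implies that $y\mapsto X\widehat\beta(y)$ is $1$-Lipschitz. For $s\in\{\pm1\}^k$, let $\beta_s$ equal $Ts$ on the chosen columns and zero elsewhere. Put $e_s(\epsilon)=X\widehat\beta(X\beta_s+\epsilon)-X\beta_s$.

Suppose $s,s'$ differ only at $j$, with $s_j=1$. Then $X\beta_s-X\beta_{s'}=\ell u_j$, where $u_j$ is the $j$th column of $U$ and $\ell\to\infty$ as $T\to\infty$. The Lipschitz property gives
\[
\ell+\langle u_j,e_s(\epsilon)-e_{s'}(-\epsilon)\rangle\le\norm{\ell u_j+2\epsilon}_2\le\ell+2\langle u_j,\epsilon\rangle+2\norm\epsilon_2^2/\ell .
\]
Therefore
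\[
\E\langle u_j,e_s\rangle^2+\E\langle u_j,e_{s'}\rangle^2\ge2\,\E\bigl(\langle u_j,\epsilon\rangle+\norm\epsilon_2^2/\ell\bigr)_-^2\longrightarrow\sigma^2 .
\]
Summing over the edges of the cube gives $2^{-k}\sum_s\E\norm{U^\sT e_s}_2^2\ge k\sigma^2/2-o(1)$. Finally, $\norm{U^\sT e_s}_2\le\norm U\norm{e_s}_2$.
\end{proof}

For Gaussian features, the columns of $U$ are independent and uniform on the sphere, whatever $\Lambda$ is. Then $\norm U^2\le C(1+k/n)$ with high probability, and the risk is at least $c\sigma^2\min\{k,n\}/n$. With $\lambda_i=4^{-i}$, $k=p\le n$ and $d=1$, every convex penalty thus loses a factor of order $p/\log p$ against \eqref{eq:alg}. Gaps for convex penalties under isotropic designs were established in \cite{CM}, and large-signal limits were used for lower bounds in \cite{Bel}.

\section{Discussions}
\paragraph{The Range of Scales.} Large gains require widely spread variances. With $J\ge d$ occupied bands we have $N_d\ge dp/J$, and Theorem~\ref{thm:lower} shows that the dependence on $N_d$ is real. Likewise, Theorem~\ref{thm:exact} needs exponentially small noise. For fixed $d$ this is unavoidable: if $|X_{ri}|\le1$, distinguishing all binary vectors under noise $\eta$ forces $(1+p/\eta)^n\ge2^p$. We have not optimized $Q$.

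\paragraph{Open Questions.} Our random designs have uncorrelated features, and strong correlations call for a different projection. We also do not know the optimal dependence on $d$ in the sample size of Theorem~\ref{thm:rare}, or whether that theorem extends to features that occur only polylogarithmically often.

\appendix
\section{Proofs: Integral Structures and Projections}\label{app:structure}
\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $z$ be the point to project and $\lambda_i$ the weights. Sort the indices by $|z_i|$. We may take the signs of the projection to agree with those of $z$. Giving index $i$ the magnitude $\theta$ instead of zero lowers the cost by $\lambda_i\theta(2|z_i|-\theta)$. Each supported index may be assigned the available magnitude nearest to $|z_i|$. So the groups lie in disjoint intervals of the sorted order.

For an interval $I$ and a count $r\ge1$, the best gain from one group is
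\[
g(I,r)=\max_{G\subseteq I,\,|G|=r}\ \max_{\theta\ge0}\ \theta\sum_{i\in G}\lambda_i(2|z_i|-\theta),
\]
and we set $g(I,0)=0$. For fixed $\theta>0$, an optimal $G$ consists of the $r$ largest values of $\lambda_i(2|z_i|-\theta)$. These are $p$ affine functions of $\theta$, so they have $O(p^2)$ orderings. This gives $O(p^2)$ candidate sets $G$, each with gain $(\sum_G\lambda_i|z_i|)^2/\sum_G\lambda_i$.

It remains to maximize $\sum_jg(I_j,r_j)$ over partitions into at most $d$ intervals with $\sum_jr_j\le k$. This is a dynamic program whose state is the last endpoint, the number of intervals used, and the total count.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oct}]
Suppose at least $2q-1$ octaves are occupied. Taking every other one, we find rows $a_1,\dots,a_q$ of $\pm A$ with $\langle a_{j+1},\theta\rangle\ge2\langle a_j,\theta\rangle>0$. Hence the polyhedron
\[
\{\vartheta\in\R^s:\ \langle a_1,\vartheta\rangle\ge1,\ \ \langle a_{j+1}-2a_j,\vartheta\rangle\ge0\text{ for }j<q\}
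\]
is nonempty. A minimal face contains a point $\vartheta$ obtained by solving a nonsingular square subsystem and setting the remaining coordinates to zero. The augmented rows are integral and have norm at most $4H$. Cramer's rule and Hadamard's inequality give $\norm\vartheta_\infty\le(4H)^s$. Thus
\[
2^{q-1}\le\langle a_q,\vartheta\rangle\le\norm{a_q}_1(4H)^s\le H^2(4H)^s.\qedhere
\]
\end{proof}

\section{Proofs: Error Bounds}\label{app:error}
\begin{proof}[Proof of Lemma~\ref{lem:contract}]
The set $\cK$ contains the coordinate vectors, so $|\widehat\Lambda_{ii}-\lambda_i|\le\delta\lambda_i$. Let $e_t=\beta^t-\beta^\circ$ and $\nu=\sup_{v\in\cK}\langle Zv,\xi\rangle/n$. Comparing $\beta^{t+1}$ with $\beta^\circ$ in the projection gives
\[
\norm{e_{t+1}}_{\widehat\Lambda}^2\le2e_{t+1}^\sT\widehat\Lambda(z^t-\beta^\circ)=2e_{t+1}^\sT(\widehat\Lambda-\widehat\Sigma)e_t+\tfrac2n\langle Xe_{t+1},\xi\rangle .
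\]
Write $\widehat\Lambda-\widehat\Sigma=(\widehat\Lambda-\Lambda)+(\Lambda-\widehat\Sigma)$ and use \eqref{eq:secant}. This yields $(1-\delta)\norm{e_{t+1}}_\Lambda\le4\delta\norm{e_t}_\Lambda+2\nu$. Hence $\norm{e_{t+1}}_\Lambda\le\frac12\norm{e_t}_\Lambda+\frac94\nu$, and the claim follows by iteration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $1\le s\le N$, the Varshamov--Gilbert bound gives a set of $s$-sparse vectors $\omega\in\{0,\pm1\}^N$ with pairwise Hamming distances at least $cs$ and log-cardinality at least $cs\log(eN/s)$. We use it in two ways.
\begin{itemize}
\item Take $(s,N)=(d,p)$ and $\beta_i=a\omega_i/w_i$. These vectors are $d$-sparse.
\item Take $(s,N)=(K,N_d)$ and $\beta_i=a\omega_i2^{-\oct(w_i)}$ on the $d$ most populated bands, with zeros elsewhere. These vectors have one magnitude per band.
\end{itemize}
Both families lie in $\cS_{k,d}$. In both, squared $\Lambda$-distances between distinct members lie between $ca^2s$ and $4a^2s$. The Kullback--Leibler divergence between the laws of $(X,y)$ under $\beta$ and $\beta'$ is $n\norm{\beta-\beta'}_\Lambda^2/(2\sigma^2)$.

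Choose $a^2=c'\sigma^2\log(eN/s)/n$ with $c'$ small. Fano's inequality, or the two-point bound for families of bounded size, forces a squared error of order $\sigma^2s\log(eN/s)/n$ with constant probability. The larger of the two resulting bounds is of order $\sigma^2\Delta(k,d)/n$.
\end{proof}

\section{Proofs: Rare Features}\label{app:rare}
Put $m=N_1$ and $L=1/\min_iw_i$, so $L^2\le2p^{1/4}$. There are $O(\log p)$ occupied bands, so $m\ge cp/\log p$.

We use convex concentration \cite[Theorem 6.10]{BLM}: a convex $L$-Lipschitz function $g$ of independent variables in $[-1,1]$ satisfies $\mathbb P(g>\E g+t)\le e^{-t^2/(8L^2)}$. For $J$ such functions, this gives
\begin{equation}\label{eq:max}
\E\max_jg_j\le\max_j\E g_j+CL\sqrt{\log(2J)} .
\end{equation}
For $q\in\R^n$ define $\Phi(q)=\sup_{v\in\cK}\langle q,Zv\rangle$. For unit $q$, this is a convex $L$-Lipschitz function of $X$.

\begin{lemma}\label{lem:width}
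For every fixed unit vector $q$, we have $\E\Phi(q)\le C\sqrt{Dm}$.
\end{lemma}
\begin{proof}
Let $\zeta=X^\sT q$, $\lambda(G)=\sum_{i\in G}\lambda_i$, and
\[
\Psi=\max_{G\ne\emptyset}\ \lambda(G)^{-1/2}\sum_{i\in G}|\zeta_i| .
\]
For $v=W\gamma\in\cK$, at most $\bar D$ of the sets $G_j=\{i:\oct(\gamma_i)=j\}$ are nonempty, and $\sum_j4^j\lambda(G_j)\le4$. Hence
\[
\langle q,Zv\rangle\le\Psi\sum_j2^j\lambda(G_j)^{1/2}\le2\sqrt{\bar D}\,\Psi .
\]
It remains to show $\E\Psi\le C\sqrt m$. We first prove that, for every $\mu>0$,
\begin{equation}\label{eq:excess}
\sum_i\E(|\zeta_i|-\mu\lambda_i)_+\le Cm/\mu .
\end{equation}
Put $\tau=\mu\lambda_i$. Split $\zeta_i=\sum_rq_rX_{ri}$ as $\zeta'+\zeta''$, where $\zeta'$ collects the terms with $|q_r|\le\tau$. Then
\[
\E|\zeta''|\le\lambda_i\sum_{|q_r|>\tau}|q_r|,\qquad
\E(|\zeta'|-\tau)_+\le\frac{\E(\zeta')^4}{\tau^3}\le\frac{3\lambda_i^2+\lambda_i\sum_{|q_r|\le\tau}q_r^4}{\tau^3}.
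\]
When $\mu w_i\le1$ we use $\E|\zeta_i|\le w_i$ instead. With $\psi(x)=\min\{x,1/x\}$, both cases give
\[
\mu\,\E(|\zeta_i|-\mu\lambda_i)_+\le3\psi(\mu w_i)+\sum_{r:\,q_r\ne0}q_r^2\,\psi(\mu w_i^2/|q_r|).
\]
Each band has at most $m$ features. So for every $a>0$, both $\sum_i\psi(aw_i)$ and $\sum_i\psi(aw_i^2)$ are at most $Cm$, by summing geometric series. This proves \eqref{eq:excess}.

Let $\Psi_j$ be the maximum defining $\Psi$, restricted to sets with $4^{j-1}<\lambda(G)\le4^j$. Then
\[
\Psi_j\le2^{1-j}\Bigl(\mu4^j+\sum_i(|\zeta_i|-\mu\lambda_i)_+\Bigr).
\]
Taking $\mu=2^{-j}\sqrt m$ gives $\E\Psi_j\le C\sqrt m$. There are $O(\log p)$ relevant values of $j$, and each $\Psi_j$ is convex and $L$-Lipschitz in $X$. By \eqref{eq:max}, $\E\Psi\le C\sqrt m+CL\sqrt{\log(2p)}\le C\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Set $\Gamma=Dm+L^6\log^2(2np)$ and $s=\lceil L\sqrt\Gamma\rceil$. The atoms $\cA$ of $\cK$ satisfy $\log|\cA|\le C\Delta\le C\Gamma$. Also $L^2s\log(5np)\le C\Gamma$. Since $L^6\le8p^{3/4}$ and $m\ge cp/\log p$, the ratio $\Gamma/n$ is as small as we wish once $n/(Dm)$ exceeds a large constant. We show that $\E\delta\le C\sqrt{\Gamma/n}$.

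In \eqref{eq:delta}, the diagonal of $Z^\sT Z/n-I$ contributes at most $\max_i|\norm{Z_i}_2^2/n-1|$, where $Z_i$ is the $i$th column. By Bernstein's inequality, its expectation is at most $C\sqrt{\Gamma/n}$. For the off-diagonal part, decoupling \cite[Theorem 8.11]{FR} gives
\[
\E\max_{a,a'\in\cA}\Bigl|\sum_{i\ne j}a_ia'_j\langle Z_i,Z_j\rangle\Bigr|\le4\,\E\max_{a,a'\in\cA}|\langle Za,Z'a'\rangle|,
\]
where $Z'$ is an independent copy of $Z$.

We separate heavy and light entries, in the spirit of \cite{FKS}. Put $q=Z'a'$ and $R=\max_{a'\in\cA}\norm{Z'a'}_2$. Write $a=a^{\rm h}+a^{\rm l}$, where $a^{\rm h}$ keeps the entries of magnitude above $s^{-1/2}$. Write $q=q^{\rm h}+q^{\rm l}$ likewise, with threshold $s^{-1/2}\norm q_2$. Both heavy parts are $s$-sparse, and
\[
\langle Za,q\rangle=\langle Za^{\rm h},Z'a'\rangle+\langle Za^{\rm l},q^{\rm h}\rangle+\langle Za^{\rm l},q^{\rm l}\rangle .
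\]
Let $\cN_p$ and $\cN_n$ be the nets for $s$-sparse vectors in $\R^p$ and $\R^n$. Their sizes are at most $(5np)^s$. We bound the maximal absolute value of each term.
\begin{itemize}
\item The first is at most $2\max_{h\in\cN_p}\Phi'(Zh)$, where $\Phi'$ is defined from $Z'$. Condition on $Z$ and apply Lemma~\ref{lem:width} and \eqref{eq:max}. The expectation is at most $C\sqrt\Gamma\,\E\max_{h\in\cN_p}\norm{Zh}_2$. A second use of \eqref{eq:max} bounds this by $C\sqrt\Gamma(\sqrt n+\sqrt\Gamma)$.
\item Since $a^{\rm l}\in\cK$, the second is at most $2R\max_{h\in\cN_n}\Phi(h)$. The two factors are independent, so the expectation is at most $C\sqrt\Gamma\,\E R$.
\item Given $Z'$, the third is a sum of independent centered variables. Their total variance is at most $R^2$, and each is bounded by $LR/s\le R/\sqrt\Gamma$. Bernstein's inequality over the $e^{C\Gamma}$ pairs $(a,a')$ bounds the expectation by $C\sqrt\Gamma\,\E R$.
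\end{itemize}
Since $\cA\subseteq\cK$, we have $\E R\le\sqrt{n(1+\E\delta)}$. Altogether,
\[
\E\delta\le C\sqrt{\Gamma/n}\,\sqrt{1+\E\delta},
\]
and so $\E\delta\le C\sqrt{\Gamma/n}$. By Markov's inequality, $\delta\le1/9$ with probability at least $0.995$. The rest of the proof of Theorem~\ref{thm:upper} uses only this event. Apply it with $u=6$, and absorb $u$ into the constant using $\Delta\ge1$.
\end{proof}

\section{Proofs: Decoding with Erasures}\label{app:prony}
\begin{proof}[Proof of Lemma~\ref{lem:prony}]
In this proof, $\lesssim$ hides factors $(2p)^{O(n)}$, and $\norm f$ is the largest absolute coefficient of a polynomial $f$. By Lagrange interpolation, the inverse of a square Vandermonde matrix on at most $n$ distinct nodes of $[p]$ has entries $\lesssim1$.

For $P(x)=\sum_{r<n}P_rx^r$, put $b(P)=\sum_rP_rb_r$. The hypotheses give
\begin{equation}\label{eq:moment}
\Bigl|b(P)-\sum_{i\in E\cup F}v_iP(i)\Bigr|\lesssim\rho\norm P .
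\end{equation}
Let $s=\lfloor(n-|E|)/2\rfloor$, so $|F|\le s$, and let $g(x)=\prod_{i\in E}(x-i)$. We find a set $J$ of size $s$ such that $|v_i|\lesssim\rho$ outside $E\cup J$. If $s=0$, take $J=\emptyset$.

Otherwise, minimize $\sum_{r<s}b(x^rgf)^2$ over polynomials $f$ of degree at most $s$ having some coefficient equal to one. This amounts to $s+1$ least-squares problems, and all polynomials involved have degree less than $n$. One competitor is $\prod_{i\in F}(x-i)$ divided by its coefficient of largest magnitude. By \eqref{eq:moment}, the minimum is therefore $\lesssim\rho^2$. The minimizer has $\norm f\ge1$, so \eqref{eq:moment} also gives
\[
\Bigl|\sum_{i\in F\setminus E}v_i\,g(i)f(i)\,i^r\Bigr|\lesssim\rho\norm f\qquad\text{for }r<s .
\]
Invert the Vandermonde system and use $|g(i)|\ge1$ outside $E$. This shows that $|v_if(i)|\lesssim\rho\norm f$ for $i\in F\setminus E$.

Let $J$ consist of the $s$ nodes at which $|f|$ is smallest. For $i\notin J$, interpolation on $J\cup\{i\}$ gives $\norm f\lesssim|f(i)|$. Hence $|v_i|\lesssim\rho$ outside $E\cup J$.

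Finally, let $\widehat v$ be supported on $E\cup J$ and solve the first $|E\cup J|$ equations of $V\widehat v=b$. One more Vandermonde inversion gives $\norm{\widehat v-v}_\infty\lesssim\rho$. Every step is rational linear algebra and takes polynomial time.
\end{proof}

\end{document}
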